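\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\phiin{\phi_{\text{in}}}
\def\phiout{\phi_{\text{out}}}
\def\one{{\bf 1}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Partitioning into Expanders with Optimal Outside Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be an undirected graph, let $\lambda_k$ be the $k$-th smallest eigenvalue of its normalized laplacian, and let $\rho(k)$ be its order $k$ conductance constant. Oveis Gharan and Trevisan proved that if $\lambda_k>0$, then $V$ has a partitioning into $\ell<k$ sets with inside conductance $\phi(G[P_i])\gtrsim\rho(k)/k^2$ and outside conductance $\phi(P_i)\lesssim\ell\rho(\ell)$. Even with the sharp higher order Cheeger inequality, the resulting spectral bound on $\phi(P_i)$ is $O(k\sqrt{\lambda_{k-1}\log k})$ in the worst case. We show that there is a partitioning into $\ell<k$ sets with
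$$\phi(G[P_i])\gtrsim \rho(k)/k\gtrsim\lambda_k/k\qquad\text{and}\qquad \phi(P_i)\lesssim\min\Big\{\rho(k),\ \ell\rho(\ell),\ \sqrt{k\lambda_{k-1}}\Big\}.$$

Our main technical result says that the outside conductance can be prescribed. For every $0<\theta\leq\rho(k)$ there is a partitioning into fewer than $k$ sets, \emph{each} of which has outside conductance at most $\theta$ and inside conductance $\Omega(\theta/k)$. No gap is assumed, and nothing depends on the size of $G$. This trade-off and the factor $\sqrt{k}$ above are both optimal.

For $\theta\leq\lambda_k$, a deterministic local search attains the same trade-off and the same bound $O(\sqrt{k\lambda_{k-1}})$, in polynomial time if $G$ is unweighted. Earlier spectral algorithms guarantee inside conductance $\Omega(\lambda_k^2/k^4)$ and outside conductance $O(k^6\sqrt{\lambda_{k-1}})$.
\end{abstract}

\section{Introduction}
A common way to cluster data is to record the pairwise similarities as the edge weights of a graph and then to partition the graph. Two things are asked of every cluster: it should be weakly tied to the other clusters, and it should be hard to break into pieces. This paper is about how well one can meet both demands when the clusters have to cover all of the vertices.

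Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices, without loops, with weights $w(u,v)\geq0$ and positive degrees $w(v):=\sum_u w(u,v)$. We write $\vol(S):=\sum_{v\in S}w(v)$ and, for disjoint sets, $w(S,T):=\sum_{u\in S,v\in T}w(u,v)$. The conductance of a nonempty set and the conductance of the graph are
$$\phi(S):=\frac{w(S,V\setminus S)}{\vol(S)},\qquad \phi(G):=\min_{0<\vol(S)\leq\vol(V)/2}\phi(S).$$
We call $\phi(P)$ the \emph{outside} conductance of $P$. Its \emph{inside} conductance is the conductance $\phi(G[P])$ of the induced subgraph, which we take to be $0$ if $G[P]$ is disconnected.

\begin{definition}[\cite{OT14}]
Disjoint sets $P_1,\ldots,P_\ell$ form a $(\phiin,\phiout)$-clustering if every $P_i$ has $\phi(G[P_i])\geq\phiin$ and $\phi(P_i)\leq\phiout$.
\end{definition}

Let $0=\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues of the normalized laplacian of $G$, and let
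$$\rho(k):=\min_{\text{disjoint nonempty }A_1,\ldots,A_k}\ \max_{1\leq i\leq k}\phi(A_i).$$
We always assume $2\leq k\leq n$. A graph with $\lambda_k>0$ has fewer than $k$ connected components, and Oveis Gharan and Trevisan proved the following quantitative form of this statement.

\begin{theorem}[Oveis Gharan and Trevisan \cite{OT14}]
\label{thm:ot}
If $\lambda_k>0$, then for some $\ell\leq k-1$ the graph has an $\ell$-partitioning that is an $(\Omega(\rho(k)/k^2),O(\ell\rho(\ell)))$-clustering.
\end{theorem}

Their proof finds $\ell$ disjoint expanders of conductance at most $\rho(\ell)$ and then hands out the leftover vertices. The second step can multiply the outside conductance of a set by $\ell$. Thus the theorem gives no information about outside conductance once $\rho(\ell)\geq1/\ell$, and its two bounds can be a factor $k^3$ apart. We reduce this factor to $k$, which is the best possible.

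\subsection{Related Works}
The higher order Cheeger inequality of Lee, Oveis Gharan and Trevisan \cite{LOT14} (see also \cite{LRTV12}) states that $\lambda_k/2\leq\rho(k)\leq O(k^2)\sqrt{\lambda_k}$. The correct order of the upper bound was determined recently.

\begin{theorem}[\cite{LOT14} for the lower bound, Li \cite{Li26} for the upper bound]
\label{thm:cheeger}
For every graph and every $1\leq r\leq n$,
$$\lambda_r/2\leq\rho(r)\leq O\big(\sqrt{\lambda_r\log(r+1)}\big).$$
\end{theorem}
This improves the outside conductance $O(\ell^3\sqrt{\lambda_\ell})$ stated in \cite{OT14} to $O(\ell\sqrt{\lambda_\ell\log(\ell+1)})$. It has no effect on the factor $\ell$ that is lost in passing from disjoint sets to a partitioning.

Tanaka \cite{Tan12} obtained a partitioning into expanders when $\rho(k+1)/\rho(k)$ is exponential in $k$, and \cite{OT14} weakened this assumption to a ratio of $1+\epsilon$. The latter paper also gives a polynomial time algorithm for an $(\Omega(\lambda_k^2/k^4),O(k^6\sqrt{\lambda_{k-1}}))$-clustering with fewer than $k$ sets, and a variant with parameters $(\Omega(\lambda_k/(k^2\sqrt{\log n})),k^3\sqrt{\lambda_{k-1}})$. Sun, Zhang and Zhou \cite{SZZ26} achieve the first guarantee in time $\widetilde O(k^2|E|)$. They also make the theorem with a $1+\epsilon$ gap algorithmic, provided that $k$ disjoint sets of small conductance are given.

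Expander decompositions \cite{KVV04,SW19} control the total weight of the edges between clusters, and boundary-linked decompositions \cite{GRST21} also compare the boundary of each cluster with its inside conductance. The losses in these results grow with $n$.

\subsection{Our Contributions}
\paragraph{Partitioning into Expanders}
Our first theorem strengthens both conclusions of Theorem~\ref{thm:ot}.

\begin{theorem}
\label{thm:main}
If $\lambda_k>0$, then for some $1\leq\ell\leq k-1$ there is a partitioning of $V$ into sets $P_1,\ldots,P_\ell$ such that, for all $i$,
$$\phi(G[P_i])=\Omega\Big(\frac{\rho(k)}{k}\Big)=\Omega\Big(\frac{\lambda_k}{k}\Big),\qquad
\phi(P_i)\leq\min\Big\{\frac{\rho(k)}{2},\ 48\,\ell\rho(\ell),\ O\big(\sqrt{k\lambda_{k-1}}\big)\Big\}.$$
\end{theorem}
The main point is the first and the last term of the minimum. By the first term, when $\rho(\ell)$ and $\rho(k)$ are comparable, covering all of $V$ costs only a constant factor in the outside conductance. The last term is smaller by a factor $\sqrt{k\log k}$ than the worst-case bound given by Theorems~\ref{thm:ot} and~\ref{thm:cheeger} together.

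\paragraph{Algorithmic Results}
The spectral bounds of Theorem~\ref{thm:main} can be attained by an algorithm. We write $w_{\min}:=\min_v w(v)$. We assume that the first $k-1$ eigenfunctions are available and count arithmetic operations.

\begin{theorem}[Algorithmic Theorem]
\label{thm:alg}
There is a deterministic algorithm that, given $k$ and $0<\theta\leq\lambda_k$, finds a partitioning of $V$ into $\ell\leq k-1$ sets such that, for all $i$,
$$\phi(G[P_i])=\Omega(\theta/k),\qquad\phi(P_i)\leq\min\Big\{\theta,\ O(k\rho(\ell)),\ O\big(\sqrt{k\lambda_{k-1}}\big)\Big\}.$$
It runs for $O(k\vol(V)/w_{\min})$ iterations, each consisting of $O(n^2)$ minimum cut computations. In particular it runs in polynomial time if $G$ is unweighted.
\end{theorem}
With $\theta=\lambda_k$ the output is an $(\Omega(\lambda_k/k),O(\sqrt{k\lambda_{k-1}}))$-clustering. Both parameters improve on the guarantees that \cite{OT14,SZZ26} give for general graphs, although our running time is much larger than that of \cite{SZZ26}.

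\paragraph{Main Technical Result}
Behind Theorem~\ref{thm:main} is a trade-off that holds at every scale below $\rho(k)$.

\begin{theorem}[Existential Theorem]
\label{thm:exist}
For every $0<\theta\leq\rho(k)$ there is a partitioning of $V$ into $\ell\leq k-1$ sets such that, for all $i$,
$$\phi(G[P_i])\geq\frac{\theta}{20000\,k},\qquad\phi(P_i)\leq\min\{\theta/2,\ 48\,\ell\rho(\ell)\}.$$
\end{theorem}
For instance, if $\lambda_k=\Omega(1)$, then for every $0<\epsilon<1$ the graph splits into fewer than $k$ expanders of conductance $\Omega(\epsilon/k)$, and each of them sends out at most an $\epsilon$ fraction of its volume. We have not tried to optimize constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:exist} with $\theta=\rho(k)\geq\lambda_k/2>0$. Only the spectral bound on $\phi(P_i)$ needs an argument. Since $\ell\leq k-1$, we have $\phi(P_i)\leq48\min\{\rho(k),k\rho(k-1)\}$, and this is $O(\sqrt{k\lambda_{k-1}})$ by Corollary~\ref{cor:spectral} below.
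\end{proof}

\subsection{Tightness of Existential Theorem}
A single family of trees shows that the dependence on $k$ is optimal. It is a variant of the star-shaped examples in \cite{LRTV12,OT14}.

\begin{example}
Let $k\geq3$, $r=k-1$ and $M\geq r$. The vertices are $x,y,a_1,b_1,\ldots,a_r,b_r$, and the edges have weights
$$w(x,y)=r,\qquad w(x,a_i)=1,\qquad w(a_i,b_i)=M.$$
The $r$ pairs $\{a_i,b_i\}$ are mutually non-adjacent and have conductance $1/(2M+1)$. Hence $\rho(k-1)$ and $\lambda_{k-1}$ are at most $1/(2M)$. A nonzero function $f$ that vanishes on $a_1,\ldots,a_r$ has Rayleigh quotient
$$\frac{M\sum_if(b_i)^2+rf(x)^2+r(f(x)-f(y))^2}{M\sum_if(b_i)^2+2rf(x)^2+rf(y)^2}\geq\frac14,$$
because $f(y)^2\leq2f(x)^2+2(f(x)-f(y))^2$. So $\lambda_k\geq1/4$ and $\rho(k)\geq1/8$.

We claim that every partitioning, with any number of sets, contains a set $P$ with
\begin{equation}
\label{eq:example}
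\phi(G[P])\leq\frac1{2M}\qquad\text{or}\qquad\phi(P)\geq\frac{k-2}{6M}.
\end{equation}
This is clear if some set is a singleton or is disconnected. Otherwise the set $P$ containing $x$ consists of $x$, $y$ and some number $q$ of the pairs. If $q=0$, then $\phi(P)=1/3$. If $q=1$, then $\phi(P)=(r-1)/(3r+2M+1)$. If $q\geq2$, cutting off one pair shows that $\phi(G[P])\leq1/(2M)$. This proves \eqref{eq:example}, which we use in two ways.

First, let $0<\theta\leq1/24$ and $M=(k-2)/(12\theta)$. If all sets have outside conductance at most $\theta$, then one of them has inside conductance at most $6\theta/(k-2)$. So the trade-off in Theorems~\ref{thm:alg} and~\ref{thm:exist} is tight for every such $\theta$.

Second, let $M=Ak$ for an arbitrary constant $A\geq1$. If all sets have inside conductance greater than $1/(2Ak)$, then one of them has
$$\phi(P)\geq\frac1{18A}\geq\max\Big\{\frac{k\rho(k-1)}9,\ \frac{\sqrt{k\lambda_{k-1}}}{13\sqrt A}\Big\}.$$
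So, subject to inside conductance $\Omega(\lambda_k/k)$, none of the three terms in Theorem~\ref{thm:main} can be lowered by a factor that tends to infinity with $k$.
\end{example}

\subsection{Notations}
Let $\partial(S):=w(S,V\setminus S)$. We use two standard inequalities, both of which can be checked edge by edge:
\begin{equation}
\label{eq:posi}
\partial(X\triangle Y)\leq\partial(X)+\partial(Y),\qquad\partial(X\setminus Y)+\partial(Y\setminus X)\leq\partial(X)+\partial(Y).
\end{equation}
For $f,g:V\to\R$ let
$$\langle f,g\rangle:=\sum_vw(v)f(v)g(v),\qquad \|f\|^2:=\langle f,f\rangle,\qquad\cE(f):=\sum_{\{u,v\}\in E}w(u,v)(f(u)-f(v))^2.$$
We fix orthonormal eigenfunctions $f_1,\ldots,f_n$, so that $\cE(f)=\sum_i\lambda_i\langle f,f_i\rangle^2$.

A \emph{cut} of $P$ is a partitioning $(S,T)$ of $P$ into two nonempty sets. We say that $P$ is an \emph{$\alpha$-expander} if $w(S,T)\geq\alpha\min\{\vol(S),\vol(T)\}$ for all of its cuts. Volumes are always measured in $G$. They are no larger in $G[P]$, so an $\alpha$-expander has $\phi(G[P])\geq\alpha$.

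A nonempty set $B$ is a \emph{core} if none of its nonempty subsets has smaller conductance. Every nonempty set $A$ contains a core $B$ with $\phi(B)\leq\phi(A)$. The name and the next inequality are from Lau \cite[Section 7.7]{Lau26}, as quoted in \cite{Li26}.

\begin{fact}
\label{fact:core}
If $B$ is a core and $S\subseteq B$, then $\partial(S)\leq\phi(B)\vol(S)+2w(S,B\setminus S)$.
\end{fact}
\begin{proof}
We have $\partial(S)=\partial(B)-\partial(B\setminus S)+2w(S,B\setminus S)$ and $\partial(B\setminus S)\geq\phi(B)\vol(B\setminus S)$.
\end{proof}

Given a function $\sigma:V\to\R_{\geq0}$, define the \emph{mass} of a set and the \emph{repulsion} between two disjoint sets by
$$m(S):=\sum_{v\in S}w(v)\sigma(v),\qquad R(S,T):=\sum_{u\in S,\,v\in T}w(u)w(v)\min\{\sigma(u),\sigma(v)\}.$$
Observe that
\begin{equation}
\label{eq:Rupper}
0\leq R(S,T)\leq\vol(S)\,m(T).
\end{equation}
Given also $\alpha>0$, the \emph{potential} of a partitioning is
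\begin{equation}
\label{eq:potential}
\Psi(P_1,\ldots,P_\ell):=\sum_{h<i}\big(w(P_h,P_i)-\alpha R(P_h,P_i)\big).
\end{equation}
Splitting a set along a cut $(S,T)$ increases $\Psi$ by $w(S,T)-\alpha R(S,T)$. By \eqref{eq:Rupper}, moving $S\subseteq P_i$ to another set $P_h$ increases $\Psi$ by at most
\begin{equation}
\label{eq:move}
w(S,P_i\setminus S)-w(S,P_h)+\alpha\,m(P_h)\vol(S).
\end{equation}
We allow $S=P_i$, in which case the emptied set is deleted.

\subsection{Overview of the Proof}
We let an optimization problem decide which sparse sets belong together. Take $\alpha\approx\theta/k$ and a function $\sigma$ of total mass less than $k$, and minimize $\Psi$ over all partitionings. No move is profitable, so summing \eqref{eq:move} over $h$ gives
$$\partial(S)\leq\ell\,w(S,P_i\setminus S)+k\alpha\vol(S)\qquad\text{for all }S\subseteq P_i.$$
For $S=P_i$ this says $\phi(P_i)\leq k\alpha<\rho(k)$, which forces $\ell<k$. It also shows that if a cut of $P_i$ violates $\alpha$-expansion, then both of its sides have conductance $O(k\alpha)$ in $G$. The key step is to choose $\sigma$ so that \emph{any} two disjoint sets of such small conductance have $R(S,T)\gtrsim\min\{\vol(S),\vol(T)\}$, however different their volumes are (Lemma~\ref{lem:sigma}). As no split is profitable, every $P_i$ is then an $\Omega(\alpha)$-expander. To get the bound $O(\ell\rho(\ell))$ as well, we require some of the sets to contain prescribed cores. These play the role of the backbone in \cite{OT14}.

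In the algorithm, $\sigma(v)$ is the squared length of $v$ in the spectral embedding. Profitable moves can be found by minimum cuts, but finding a profitable split is a non-uniform sparsest cut problem. We show that $R$ can be replaced there by $O(n^2)$ linear lower bounds (Lemma~\ref{lem:tests}), each of which needs one minimum cut.

Objectives of the form ``cut weight minus pairwise repulsion'' are familiar from modularity \cite{NG04} and from the correlation clustering framework of \cite{VGW18}. Deriving properties of the clusters from optimality under merges, splits and subset moves is also known \cite{VGW18,TWE19}. What is new here is the choice of the repulsion.

\subsection{Background on Higher Order Cheeger's Inequality}
Here we prove the estimate that turns our combinatorial bounds into spectral ones. We need the usual rounding step of Cheeger's inequality (see, e.g., \cite[Section 2]{Li26}).

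\begin{fact}
\label{fact:sweep}
The support of any nonzero $g:V\to\R_{\geq0}$ contains a nonempty set $S$ with $\phi(S)^2\leq2\cE(g)/\|g\|^2$.
\end{fact}

The next lemma is a relative of the inequality $\rho(2)=O(k\lambda_2/\rho(k))$ of Kwok, Lau and Lee \cite{KLL15}. The weighted choice of a threshold in its proof follows Kwok et al.~\cite{KLLOT13}, and its last step is the uncrossing of isolating cuts \cite{DJPSY94}.

\begin{lemma}
\label{lem:gap}
There is a universal constant $c>0$ such that if $\rho(k)>0$ and $\lambda_{k-1}\leq c\,\rho(k)^2/k$, then $\rho(k-1)=O(\lambda_{k-1}/\rho(k))$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(k)\leq1$ and $\lambda=\lambda_{k-1}$. By Theorem~\ref{thm:cheeger}, for $c$ small enough we have $\rho(k-1)\leq\rho/2$ and $\lambda\leq\rho^2/7000$. Fix disjoint cores $B_1,\ldots,B_{k-1}$ of conductance at most $\rho/2$. By the definition of $\rho$, every nonempty set that avoids all of them has conductance at least $\rho$, and so does one side of every cut of $B_h$. By Fact~\ref{fact:core}, each $B_h$ is therefore a $\rho/4$-expander, and
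\begin{equation}
\label{eq:small}
\vol(S)\leq4w(S,B_h\setminus S)/\rho,\qquad\partial(S)\leq4w(S,B_h\setminus S)
\end{equation}
whenever $S\subseteq B_h$ and $\vol(S)\leq\vol(B_h)/2$.

Call $X$ \emph{thin} if it contains at most half of the volume of every $B_h$. Note that $\sum_hw(X\cap B_h,B_h\setminus X)\leq\partial(X)$. If $X$ is thin, then by \eqref{eq:small} the set $X\cap\bigcup_hB_h$ has volume at most $4\partial(X)/\rho$. By \eqref{eq:posi} and \eqref{eq:small}, the rest of $X$ has boundary at most $5\partial(X)$, and hence volume at most $5\partial(X)/\rho$. Together with Fact~\ref{fact:sweep} we obtain
\begin{equation}
\label{eq:thin}
\vol(X)\leq9\,\partial(X)/\rho,\qquad\|g\|^2\leq162\,\cE(g)/\rho^2
\end{equation}
for every thin set $X$ and every $g\geq0$ with thin support.

Let $\med_h(f)$ be the midpoint of the interval of volume-weighted medians of $f$ on $B_h$. This is a continuous function of $f$, and $\med_h(tf)=t\med_h(f)$ for all real $t$. Fix $i$. By the Borsuk--Ulam theorem, any $k-2$ odd continuous real functions on the unit sphere of a $(k-1)$-dimensional space have a common zero. So there is a nonzero $f$ in the span of $f_1,\ldots,f_{k-1}$ with $\med_h(f)=0$ for all $h\neq i$. Put $D:=\cE(f)\leq\lambda\|f\|^2$. If $\med_i(f)$ were also zero, then \eqref{eq:thin} applied to the positive and negative parts of $f$ would give $\|f\|^2\leq324D/\rho^2<\|f\|^2$. So we may scale $f$ to have $\med_i(f)=1$.

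Let $g(v)$ be the distance from $f(v)$ to $\{0,1\}$. The sets $\{f<0\}$, $\{0<f<1\}$ and $\{f>1\}$ are thin. The product of $g$ with the indicator of any of them is a $1$-Lipschitz function of $f$, so \eqref{eq:thin} gives $\|g\|^2\leq486D/\rho^2$. If $x\in(0,1/2)$ lies between $f(u)$ and $f(v)$, then $x\leq g(u)+|f(u)-x|$ and $x\leq g(v)+|f(v)-x|$. Averaging these two bounds and using Cauchy--Schwarz,
\begin{align*}
\int_0^{1/2}x\,\partial(\{f>x\})\,dx&\leq\sum_{\{u,v\}\in E}w(u,v)\,|f(u)-f(v)|\,\frac{g(u)+g(v)+|f(u)-f(v)|}2\\
&\leq\frac{\sqrt{2D}\,\|g\|+D}2\leq\frac{17D}\rho.
\end{align*}
Hence some $X=\{f>x\}$ with $0<x<1/2$ has $\partial(X)\leq136D/\rho$. This set contains at least half of the volume of $B_i$ and at most half of the volume of every other core. In particular $X\setminus B_i$ is thin, and so
$$\vol(X)\leq\vol(B_i)+9(\partial(X)+\partial(B_i))/\rho\leq5.5\vol(B_i)+1224D/\rho^2.$$
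Since $|f|\leq g+\one_X$, we get
$$\|f\|^2\leq2\|g\|^2+2\vol(X)\leq11\vol(B_i)+3420D/\rho^2\leq11\vol(B_i)+\|f\|^2/2.$$
Thus $D\leq22\lambda\vol(B_i)$. Now add $B_i$ to $X$ and remove the other cores from it. By \eqref{eq:posi} and \eqref{eq:small}, the resulting set has boundary at most $5\partial(X)=O(\lambda/\rho)\vol(B_i)$.

Among the sets that contain $B_i$ and avoid the other cores, let $Y_i$ be an inclusion-minimal minimizer of $\partial$. We have shown that $\phi(Y_i)=O(\lambda/\rho)$. For $h\neq i$, the second inequality in \eqref{eq:posi} shows that $Y_i\setminus Y_h$ and $Y_h\setminus Y_i$ are again minimizers. So $Y_1,\ldots,Y_{k-1}$ are disjoint, and the lemma follows.
\end{proof}

\begin{corollary}
\label{cor:spectral}
For every graph, $\min\{\rho(k),\,k\rho(k-1)\}=O(\sqrt{k\lambda_{k-1}})$.
\end{corollary}
\begin{proof}
If the hypothesis of Lemma~\ref{lem:gap} fails, then $\rho(k)\leq\sqrt{k\lambda_{k-1}/c}$. If it holds, then the product of the two terms is $O(k\lambda_{k-1})$.
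\end{proof}

\section{Proof of Existential Theorem}
\label{sec:exist}
This section proves Theorem~\ref{thm:exist} and uses no spectral information. Fix $0<\theta\leq\rho(k)$ and put
$$\eta:=\theta/100,\qquad\alpha:=\eta/(4k).$$
We begin with the function $\sigma$. It comes from a Vitali-type covering argument in which the smallest sets are chosen first.

\begin{lemma}
\label{lem:sigma}
There is a function $\sigma:V\to\R_{\geq0}$ with $m(V)\leq k-1$ such that any two disjoint nonempty sets $S,T$ with $\phi(S),\phi(T)\leq\theta/2$ satisfy
$$R(S,T)\geq\min\{\vol(S),\vol(T)\}/16.$$
\end{lemma}
\begin{proof}
Call $A$ \emph{sparse} if $\partial(A)<\theta\vol(A)$. For $i=1,2,\ldots$, let $A_i$ be a sparse set of minimum volume among those disjoint from $A_1,\ldots,A_{i-1}$, and stop when there is none. The volumes of the chosen sets are nondecreasing. There are at most $k-1$ of them, since $\theta\leq\rho(k)$. Let $\sigma=1/\vol(A_i)$ on $A_i$ and $\sigma=0$ elsewhere. Then $m(V)\leq k-1$.

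We first show that, for every set $X$ and every $i$,
\begin{equation}
\label{eq:remove}
\partial(X\setminus A_i)\leq\partial(X)+\theta\vol(X\cap A_i).
\end{equation}
We may assume that $X$ meets $A_i$. Then $A_i\setminus X$ is not sparse, by the choice of $A_i$. So $\partial(A_i)-\partial(A_i\setminus X)\leq\theta\vol(X\cap A_i)$, and \eqref{eq:remove} follows from \eqref{eq:posi}.

Now let $\phi(S)\leq\theta/2$, and let $U=A_1\cup\dots\cup A_p$ be the union of the chosen sets of volume at most $\vol(S)$. The set $S\setminus U$ is not sparse, since otherwise $A_{p+1}$ would exist and have volume at most $\vol(S)$. Applying \eqref{eq:remove} for $i=1,\ldots,p$ in turn,
$$\theta\vol(S\setminus U)\leq\partial(S\setminus U)\leq\frac\theta2\vol(S)+\theta\vol(S\cap U).$$
Therefore $\vol(S\cap U)\geq\vol(S)/4$. So $\sigma\geq1/\vol(S)$ on at least a quarter of the volume of $S$. The corresponding statement holds for $T$, and hence
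$$R(S,T)\geq\frac{\vol(S)}4\cdot\frac{\vol(T)}4\cdot\frac1{\max\{\vol(S),\vol(T)\}},$$
which is the required bound.
\end{proof}

Next we construct the prescribed cores. Let $j$ be the largest index in $\{1,\ldots,k-1\}$ with $j\rho(j)\leq\eta$. It exists because $\rho(1)=0$. Since also $k\rho(k)>\eta$, we have
\begin{equation}
\label{eq:j}
j\rho(j)\leq\eta<(j+1)\rho(j+1).
\end{equation}

\begin{lemma}
\label{lem:anchors}
There are disjoint cores $B_1,\ldots,B_j$, each an $\alpha$-expander, with $\sum_{i=1}^j\phi(B_i)\leq3j\rho(j)$.
\end{lemma}
\begin{proof}
Start with $j$ disjoint cores of conductance at most $\rho(j)$. Suppose that some $B_i$ has a cut $(S,T)$ with $w(S,T)<\alpha\min\{\vol(S),\vol(T)\}$. By Fact~\ref{fact:core}, both $S$ and $T$ have conductance at most $\phi(B_i)+2\alpha$. Put $T$ aside, replace $B_i$ by a core inside $S$ of conductance at most $\phi(S)$, and repeat.

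After $t$ steps, the current cores and the sets put aside are $j+t$ disjoint sets of conductance at most $\rho(j)+2\alpha t$. For $t\leq k$ this is at most $3\eta/2<\rho(k)$. So the process stops after $t<k-j$ steps, and then
$$\sum_i\phi(B_i)\leq j\rho(j)+2\alpha t.$$
If $t=0$ we are done. Otherwise the first step shows that $\rho(j+1)\leq\rho(j)+2\alpha$. By \eqref{eq:j},
$$\eta<(j+1)(\rho(j)+2\alpha)\leq2j\rho(j)+\eta/2,$$
and so $2\alpha t\leq\eta/2\leq2j\rho(j)$.
\end{proof}

Give $B_i$ the \emph{share}
$$s_i:=\frac18\Big(\frac1j+\frac{\phi(B_i)}{3j\rho(j)}\Big),$$
where the second term is omitted if $\rho(j)=0$. For $i>j$ put $s_i:=0$. By Lemma~\ref{lem:anchors} and \eqref{eq:j}, for all $i\leq j$,
\begin{equation}
\label{eq:shares}
\sum_hs_h\leq\frac14,\qquad s_i\eta\geq\frac\alpha2,\qquad\frac{\phi(B_i)}{s_i}\leq24j\rho(j)\leq24\eta.
\end{equation}

Consider all partitionings of $V$ into nonempty sets $P_1,\ldots,P_\ell$, for any $\ell\geq j$, such that $B_i\subseteq P_i$ for $i\leq j$. Among them, fix one that minimizes
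\begin{equation}
\label{eq:objective}
\Psi(P_1,\ldots,P_\ell)+\sum_{i=1}^js_i\big(\partial(P_i)+\eta\vol(P_i)\big),
\end{equation}
where $\Psi$ is defined by \eqref{eq:potential} with the function $\sigma$ of Lemma~\ref{lem:sigma}. We call $P_1,\ldots,P_j$ \emph{anchored} and the other sets \emph{free}. The second term of \eqref{eq:objective} makes an anchored set expel anything that is loosely attached to it.

\begin{lemma}
\label{lem:anchored}
Every anchored set $P_i$ is an $\alpha/46$-expander and satisfies $\phi(P_i)\leq48j\rho(j)$.
\end{lemma}
\begin{proof}
Let $X\subseteq P_i\setminus B_i$ and $x=w(X,P_i\setminus X)$. Turning $X$ into a new free set increases $\Psi$ by at most $x$ and changes $\partial(P_i)$ by $2x-\partial(X)$. By optimality, $0\leq x+s_i(2x-\partial(X)-\eta\vol(X))$. As $s_i\leq1/4$,
\begin{equation}
\label{eq:attached}
\partial(X)+\eta\vol(X)\leq\frac{3}{2s_i}\,w(X,P_i\setminus X).
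\end{equation}
For $X=P_i\setminus B_i$ we have $w(X,P_i\setminus X)\leq\partial(B_i)$. Thus $\partial(P_i)\leq\partial(B_i)+\partial(X)\leq2\partial(B_i)/s_i$, and \eqref{eq:shares} gives the bound on $\phi(P_i)$.

Now let $(S,T)$ be a cut of $P_i$, and let $e=w(S,T)$. Name the sides so that $S_B:=S\cap B_i$ has at most half of the volume of $B_i$. Since $B_i$ is an $\alpha$-expander, $\vol(S_B)\leq e/\alpha$. Let $X=S\setminus B_i$. By Fact~\ref{fact:core},
$$w(X,P_i\setminus X)\leq e+\partial(S_B)\leq3e+\phi(B_i)\,e/\alpha.$$
Hence, by \eqref{eq:attached} and \eqref{eq:shares},
$$\vol(X)\leq\frac{9e}{2s_i\eta}+\frac{3\phi(B_i)}{2s_i\eta}\cdot\frac e\alpha\leq\frac{9e}\alpha+\frac{36e}\alpha.$$
So $\vol(S)=\vol(S_B)+\vol(X)\leq46e/\alpha$.
\end{proof}

For the free sets we use the fact that the masses and the shares both have bounded sums.

\begin{lemma}
\label{lem:free}
If $P_i$ is free and $S\subseteq P_i$, then $\partial(S)\leq2\ell\,w(S,P_i\setminus S)+\eta\vol(S)$. In particular, $\phi(P_i)\leq\eta$.
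\end{lemma}
\begin{proof}
Moving $S$ to another set $P_h$ does not decrease \eqref{eq:objective}. By \eqref{eq:move} and $\partial(P_h\cup S)\leq\partial(P_h)+\partial(S)$,
$$w(S,P_h)\leq w(S,P_i\setminus S)+\alpha\,m(P_h)\vol(S)+s_h\big(\partial(S)+\eta\vol(S)\big).$$
Sum over $h\neq i$ and add $w(S,P_i\setminus S)$ to both sides. Since $\alpha\,m(V)\leq\eta/4$ and $\sum_hs_h\leq1/4$,
$$\partial(S)\leq\ell\,w(S,P_i\setminus S)+\frac14\partial(S)+\frac\eta2\vol(S),$$
and the lemma follows by rearranging.
\end{proof}

We can now collect the bounds. An anchored set has $\phi(P_i)\leq48j\rho(j)\leq48\min\{\eta,\ell\rho(\ell)\}$. If there is a free set, then $\ell\geq j+1$, so by \eqref{eq:j} it has $\phi(P_i)\leq\eta<\ell\rho(\ell)$. As $48\eta<\theta/2$, every set satisfies
$$\phi(P_i)\leq\min\{\theta/2,\ 48\,\ell\rho(\ell)\}.$$
In particular all sets have conductance less than $\rho(k)$, and therefore $\ell\leq k-1$.

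We still need the inside conductance of a free set $P_i$. Let $(S,T)$ be a cut of $P_i$ with $w(S,T)\leq\alpha\min\{\vol(S),\vol(T)\}$. By Lemma~\ref{lem:free}, both sides have conductance at most $2k\alpha+\eta\leq\theta/2$. Splitting $P_i$ into two free sets along this cut does not decrease \eqref{eq:objective}. So, by Lemma~\ref{lem:sigma},
$$w(S,T)\geq\alpha R(S,T)\geq\frac\alpha{16}\min\{\vol(S),\vol(T)\}.$$
Thus every set, anchored or free, is an $\alpha/46$-expander. Since $\alpha/46=\theta/(18400k)$, Theorem~\ref{thm:exist} is proved.

\section{Proof of Algorithmic Theorem}
We now prove Theorem~\ref{thm:alg}. Fix $0<\theta\leq\lambda_k$. In this section we set
$$\tau:=10^{-4}\theta,\qquad\alpha:=\tau/(3k),\qquad\gamma:=1/1600.$$
Note that $\tau<\lambda_k/2\leq\rho(k)$. Let $\Pi$ be the orthogonal projection onto the span of $f_1,\ldots,f_{k-1}$, and let
$$K(u,v):=\sum_{i=1}^{k-1}f_i(u)f_i(v),\qquad\sigma(v):=K(v,v).$$
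The quantities $m$, $R$ and $\Psi$ now refer to this $\sigma$ and this $\alpha$. We have $m(V)=k-1$ and $\Pi g(u)=\sum_vw(v)K(u,v)g(v)$. By Cauchy--Schwarz,
$$|K(u,v)|\leq\sqrt{\sigma(u)\sigma(v)},\qquad|\Pi g(u)|\leq\sqrt{\sigma(u)}\,\|g\|.$$
The first half of the next lemma is the standard observation behind subspace enumeration \cite{ABS10}.

\begin{lemma}
\label{lem:leverage}
If $\phi(S)\leq\tau$, then $\|\one_S-\Pi\one_S\|\leq0.01\sqrt{\vol(S)}$. Moreover, the vertices $v\in S$ with $\sigma(v)\geq1/(4\vol(S))$ have total volume at least $0.99\vol(S)$.
\end{lemma}
\begin{proof}
We have $\lambda_k\|\one_S-\Pi\one_S\|^2\leq\cE(\one_S)=\partial(S)\leq10^{-4}\lambda_k\vol(S)$. If $v\in S$ and $\sigma(v)<1/(4\vol(S))$, then $|\Pi\one_S(v)|<1/2$. Such a vertex contributes at least $w(v)/4$ to $\|\one_S-\Pi\one_S\|^2$, so these vertices have total volume at most $4\cdot10^{-4}\vol(S)$.
\end{proof}

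We next define the linear lower bounds on $R$. Fix $P\subseteq V$ and a linear order $\prec$ on $P$ along which $\sigma$ is nondecreasing. For a real number $s$ let $H_s:=\{v\in P:\sigma(v)\geq s\}$. For each value $s$ that $\sigma$ takes on $P$, let $\cF_s$ consist of the following functions and their negatives:
\begin{enumerate}
\item $s'\one_{H_{s'}}$, for each value $s'\leq s$ that $\sigma$ takes on $P$;
\item for each $u\in P$ with $\sigma(u)\leq s$, the function
$$a_u(v):=\begin{cases}K(u,v)&\text{if }v\in P,\ u\prec v\text{ and }\sigma(v)\leq s,\\ K(u,u)/2&\text{if }v=u,\\0&\text{otherwise.}\end{cases}$$
\end{enumerate}
Every $a\in\cF_s$ satisfies $|a(v)|\leq\min\{\sigma(v),s\}$. For the second kind, this holds because $u\prec v$ implies $|K(u,v)|\leq\sigma(v)$. Each pair $(s,a)$ with $a\in\cF_s$ defines a \emph{test} of $P$, namely the set function
$$d(X):=\frac12\Big(\langle a,\one_X\rangle\vol(H_s)-\langle a,\one_P\rangle\vol(X\cap H_s)\Big),\qquad X\subseteq P.$$
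There are at most $4|P|^2$ tests. Each satisfies $d(X)=\sum_{v\in X}d(\{v\})$ and $d(\emptyset)=d(P)=0$.

\begin{lemma}
\label{lem:tests}
The tests of $P$ have the following properties.
\begin{enumerate}
\item[(i)] For every test $d$ and every $X\subseteq P$, we have $d(X)\leq R(X,P\setminus X)$.
\item[(ii)] If $(S,T)$ is a cut of $P$ with $\vol(S)\leq\vol(T)$ and $\phi(S),\phi(T)\leq\tau$, then some test has $d(S)\geq\vol(S)/800$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $Y=P\setminus X$. Then
$$2d(X)=\langle a,\one_X\rangle\vol(Y\cap H_s)-\langle a,\one_Y\rangle\vol(X\cap H_s).$$
For $v\in H_s$ we have $|a(u)|\leq\min\{\sigma(u),\sigma(v)\}$. So each of the two products has absolute value at most $R(X,Y)$.

For (ii), let $t=\vol(S)$, and let $s$ be the largest number with $\vol(S\cap H_s)\geq t/4$. This is a value of $\sigma$ on $S$, and $s\geq1/(4t)$ by Lemma~\ref{lem:leverage}. Put
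$$p:=\frac{\vol(S\cap H_s)}{\vol(H_s)},\qquad z:=\one_S-p\one_P.$$
The test defined by $a\in\cF_s$ has $d(S)=\frac12\vol(H_s)\langle a,z\rangle$. Since $\vol(H_s)\geq t/4$ and $\cF_s$ is closed under negation, it suffices to refute the assumption that
\begin{equation}
\label{eq:assume}
|\langle a,z\rangle|<0.01\qquad\text{for all }a\in\cF_s.
\end{equation}

We start with the functions of the first kind. For $0<x\leq s$, let $s'$ be the least value of $\sigma$ on $P$ that is at least $x$. Then $x\leq s'\leq s$ and $H_x=H_{s'}$, so $|\langle\one_{H_x},z\rangle|<0.01/x$. As $z=1-p$ on $S$ and $z=-p$ on $T$, this gives
\begin{equation}
\label{eq:first}
p\vol(T\cap H_x)\leq(1-p)t+0.01/x.
\end{equation}
Take $x=1/(4\vol(T))$ and apply Lemma~\ref{lem:leverage} to $T$. Dividing by $\vol(T)\geq t$, we get $0.99p\leq1-p+0.04$. Hence $p\leq0.6$.

Now let
$$L:=\{v\in P:1/(4t)\leq\sigma(v)\leq s\},\qquad y:=z\cdot\one_L.$$
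By \eqref{eq:first} with $x=1/(4t)$,
\begin{equation}
\label{eq:ynorm}
\|y\|^2\leq\sum_vw(v)|y(v)|\leq t+p\vol(T\cap L)\leq3t.
\end{equation}
By the maximality of $s$, the vertices of $S$ with $\sigma>s$ have volume less than $t/4$. With Lemma~\ref{lem:leverage} this gives $\vol(S\cap L)\geq0.7t$. Therefore
$$0.28t\leq\langle y,\one_S\rangle=\langle\Pi y,\one_S\rangle+\langle y,\one_S-\Pi\one_S\rangle\leq\|\Pi y\|\sqrt t+0.01\sqrt3\,t,$$
and so $\|\Pi y\|^2\geq t/16$.

Finally we use the functions of the second kind. For $u\in L$ the function $a_u$ is supported in $L$, so $\langle a_u,y\rangle=\langle a_u,z\rangle$. By the symmetry of $K$, \eqref{eq:assume} and \eqref{eq:ynorm},
$$\|\Pi y\|^2=\sum_{u,v\in L}w(u)w(v)y(u)y(v)K(u,v)=2\sum_{u\in L}w(u)y(u)\langle a_u,z\rangle\leq0.06t<t/16.$$
This is a contradiction.
\end{proof}

The local search is given as Algorithm~\ref{alg:main}. For fixed $i,h$, or for fixed $i,d$, checking one of its conditions means minimizing a function of the form $w(X,P_i\setminus X)+\sum_{v\in X}b(v)$ over $X\subseteq P_i$. This is one minimum cut computation in $G[P_i]$: join each $v$ with $b(v)<0$ to a source and each $v$ with $b(v)>0$ to a sink, with capacity $|b(v)|$.

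\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Let $\ell=1$ and $P_1=V$.
\Loop
\If{some $h\neq i$ and $S\subseteq P_i$ have $w(S,P_h)>w(S,P_i\setminus S)+\alpha(m(P_h)+1)\vol(S)$}
\State \emph{Move} $S$ to $P_h$, and delete $P_i$ if it becomes empty.
\ElsIf{some $X\subseteq P_i$ and test $d$ of $P_i$ have $w(X,P_i\setminus X)-\alpha d(X)\leq-\gamma\alpha w_{\min}$}
\State \emph{Split} $P_i$ into $X$ and $P_i\setminus X$.
\Else
\State {\bf return} $P_1,\ldots,P_\ell$.
\EndIf
\EndLoop
\end{algorithmic}
\caption{Local search with spectral repulsion}
\label{alg:main}
\end{algorithm}

Since $d(\emptyset)=d(P_i)=0$, a split always produces two nonempty sets. The analysis consists of four claims.

\begin{claim}
The algorithm stops after $O(k\vol(V)/w_{\min})$ iterations.
\end{claim}
\begin{proof}
Initially $\Psi=0$, and $\Psi\geq-\alpha k\vol(V)$ at all times by \eqref{eq:Rupper}. A move lowers $\Psi$ by at least $\alpha w_{\min}$, by \eqref{eq:move}. A split lowers it by at least $\gamma\alpha w_{\min}$, by part (i) of Lemma~\ref{lem:tests}.
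\end{proof}

\begin{claim}
\label{cl:stable}
Whenever no move is available, we have $\ell\leq k-1$ and
\begin{equation}
\label{eq:stable}
\partial(S)\leq k\,w(S,P_i\setminus S)+2k\alpha\vol(S)\qquad\text{for all }i\text{ and all }S\subseteq P_i.
\end{equation}
In particular, $\phi(P_i)\leq2k\alpha<\tau$.
\end{claim}
\begin{proof}
Suppose that $\ell\leq k$ and that no move is available. Summing the negated move conditions over $h\neq i$ gives \eqref{eq:stable}, because $m(V)+\ell-1\leq2k$. Then all sets have conductance less than $\tau<\rho(k)$, so $\ell\leq k-1$. The number of sets grows only by a split, and a split takes place only when no move is available. By induction, $\ell\leq k$ holds throughout.
\end{proof}

\begin{claim}
\label{cl:inside}
Every set of the output is a $\beta$-expander, where $\beta:=\gamma\alpha=\Omega(\theta/k)$.
\end{claim}
\begin{proof}
Suppose that $(S,T)$ is a cut of $P_i$ with $\vol(S)\leq\vol(T)$ and $w(S,T)<\gamma\alpha\vol(S)$. By \eqref{eq:stable}, $\phi(S),\phi(T)\leq3k\alpha=\tau$. By part (ii) of Lemma~\ref{lem:tests}, some test has $d(S)\geq2\gamma\vol(S)$. Then $w(S,T)-\alpha d(S)<-\gamma\alpha w_{\min}$, so the algorithm would not have stopped.
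\end{proof}

\begin{claim}
\label{cl:outside}
Every set of the output has $\phi(P_i)=O(k\rho(\ell))$.
\end{claim}
\begin{proof}
If $\rho(\ell)\geq\beta/2$, then $\phi(P_i)\leq2k\alpha\leq(4k/\gamma)\rho(\ell)$. So assume that there are disjoint sets $A_1,\ldots,A_\ell$ of conductance at most $\rho(\ell)<\beta/2$.

Let $A$ be one of them, and let $A^*$ be the union of the sets $P_i$ with $\vol(A\cap P_i)>\vol(P_i)/2$. The set $S_i:=(A\triangle A^*)\cap P_i$ is either $A\cap P_i$ or $P_i\setminus A$, and it has at most half of the volume of $P_i$. So the numbers $e_i:=w(S_i,P_i\setminus S_i)$ sum to at most $\partial(A)$. By Claim~\ref{cl:inside}, $\vol(S_i)\leq e_i/\beta$. By \eqref{eq:stable}, it follows that $\partial(S_i)\leq(3k/\gamma)e_i$. Summing over $i$ and using \eqref{eq:posi},
$$\vol(A\triangle A^*)\leq\partial(A)/\beta<\vol(A)/2,\qquad\partial(A^*)\leq(1+3k/\gamma)\,\partial(A).$$
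Thus $A^*$ is nonempty and $\phi(A^*)=O(k\rho(\ell))$.

Two disjoint sets cannot both contain more than half of the volume of $P_i$. So $A_1^*,\ldots,A_\ell^*$ are $\ell$ disjoint nonempty unions of the $\ell$ output sets. They must be the output sets themselves.
\end{proof}

By Claims~\ref{cl:stable} and~\ref{cl:outside}, the output has $\phi(P_i)\leq\theta$ and $\phi(P_i)=O(\min\{\rho(k),k\rho(k-1)\})$. The latter is $O(\sqrt{k\lambda_{k-1}})$ by Corollary~\ref{cor:spectral}. Theorem~\ref{thm:alg} follows.

\section{Concluding Remarks}
We have determined, up to constants, the worst-case trade-off between inside and outside conductance for partitionings into fewer than $k$ sets. We have also determined the best bound on the outside conductance in terms of $k$ and $\lambda_{k-1}$ that has the form $g(k)\sqrt{\lambda_{k-1}}$ and is compatible with inside conductance $\Omega(\lambda_k/k)$.

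Some finer questions are not settled by our arguments. We do not know whether $\sqrt{k\lambda_{k-1}}$ in Theorem~\ref{thm:main} can be replaced by $\sqrt{\ell\lambda_\ell}$. In terms of $\ell$ and $\lambda_\ell$ alone, our bound remains $O(\ell\sqrt{\lambda_\ell\log(\ell+1)})$. Our algorithm gives $O(k\rho(\ell))$ where Theorem~\ref{thm:exist} gives $O(\ell\rho(\ell))$, because Lemma~\ref{lem:anchors} starts from sets that attain $\rho(j)$. Finally, it would be useful to obtain the trade-off of Theorem~\ref{thm:alg} in nearly-linear time, perhaps by using fair cuts as in \cite{SZZ26}.

\end{document}
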